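\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand\K{\mathbf{K}}
\newcommand\E{\mathbf{E}}
\newcommand\R{\mathbb{R}}
\newcommand\val{\mathrm{val}}
\newcommand\cost{\mathrm{cost}}
\newcommand\opt{\mathrm{opt}}
\newcommand\sdp{\mathrm{sdp}}
\newcommand\sgn{\mathrm{sgn}}
\newcommand\clip{\mathrm{clip}}
\newcommand\NP{\mathrm{NP}}
\newcommand\RP{\mathrm{RP}}
\newcommand\gw{\alpha_{\mathrm{GW}}}
\newcommand\eps{\varepsilon}

\title{Solution Compression for Every Max-CSP:\\
The Optimal Trade-off Between Value and Expected Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every Max-CSP over a fixed finite set of predicates, we determine the best
approximation ratio of solutions whose expected description length is $R$ bits per
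variable. We also determine the best ratio when the solution has to be found in
polynomial time, using the Unique Games Theorem and assuming $\NP\neq\RP$. The
descriptions are decoded by table look-up, and the matching lower bounds hold for
Kolmogorov complexity. For {\sc Max-Cut} we compute both trade-offs. Every large graph has
a cut of Goemans--Williamson quality that compresses to $0.654n$ bits. Unless $\NP=\RP$, a
polynomial time algorithm that comes within $\eps$ of this quality must, on some graphs,
output cuts of expected complexity $(1-O(\sqrt\eps))n$.
\end{abstract}

\section{Introduction}

This paper determines how far approximate solutions of constraint satisfaction problems
can be compressed, and how much of that compression is available in polynomial time. Take
{\sc Max-Cut}. The input is a weighted graph $G$ on $n$ vertices. A solution is a string
$x\in\{-1,1\}^n$, and its value is the weight of the edges that it cuts.

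Epstein \cite{Eps22a} showed that some cut with a third of the optimal value has prefix
complexity $\K(x)$ at most $\K(n)+\mathbf I(G;\mathcal H)$, up to logarithmic terms. The
second term is the information that the halting sequence holds about $G$. He proved a
similar bound for {\sc Max-3Sat} with ratio $6/7$, and later obtained polynomial time
decompression for several problems under a circuit hardness assumption
\cite{Eps22b,Eps23}. A random assignment already attains both ratios. This leaves open
what a better solution costs, and whether its short description can be found efficiently.

A \emph{procedure} is any map from instances to random assignments $x$. It has \emph{rate}
$R$ and \emph{ratio} $a$ if, on every instance with a large enough number $n$ of
variables, $\E\,\K(x)\le Rn$ and the expected value of $x$ is at least $a$ times the
optimum. Let $\iota(y)=1-H_2(\frac{1+y}2)$, where $H_2$ is the binary entropy. Theorems
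\ref{thr:csp} and \ref{thr:cut} give the following.\\

\noindent\textbf{Theorem.} \textit{Let $0<R\le1$. For {\sc Max-Cut}, the supremum of the
ratios of procedures with rate $R$ is $(1+\mu^2)/2$, where $\iota(\mu)=R$. If
$\NP\ne\RP$, the supremum over polynomial time procedures is
$$\max_f\ \min_{0\le\rho\le1}\ \frac{1+\E f(X)f(Y)}{1+\rho}.$$
Here $X,Y$ are standard Gaussians with correlation $\rho$, and $f:\R\to[-1,1]$ ranges
over the odd nondecreasing functions with $\E\,\iota(f(X))\le R$.}\\

The first curve reaches the Goemans--Williamson constant $\gw=0.8785\ldots$ \cite{GW95} at
$R=0.6532\ldots$. The second curve is $\gw-\Theta((1-R)^2)$. So simple cuts of this
quality exist, but an efficient algorithm that guarantees the quality is forced to output
nearly incompressible ones. The two curves differ at every positive rate, by
$\Theta(R^3)$.

The result extends to all constraint satisfaction problems. A \emph{soft assignment} gives
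each variable a distribution over the alphabet. Its \emph{cost} is the mutual information
between a randomly chosen variable and a symbol drawn for it. For an instance $T$ whose
variables carry weights, let $D_T(R)$ be the best expected value of a random soft
assignment with expected cost at most $R$. Let $\sdp(T)$ be the value of the basic
semidefinite relaxation. Section \ref{sec:tools} has the exact definitions, and Section
\ref{sec:csp} proves the main result.\\

\noindent\textbf{Theorem.} \textit{Fix a finite set of predicates and $R>0$. The supremum
of the ratios of procedures with rate $R$ is $\inf_T D_T(R)/\opt(T)$. If $\NP\neq\RP$, the
supremum over polynomial time procedures is $\inf_T D_T(R)/\sdp(T)$. Both are approached
by descriptions that are decoded by table look-up, without access to the instance.}\\

No term for the halting sequence appears. The lower bounds use only Kraft's inequality, so
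they also hold for decoders with an oracle. The polynomial time lower bound relies on
Khot's Unique Games Conjecture \cite{Kho02}, which is proved in the recent preprint
\cite{Ope26}.

Length is measured in expectation, as is usual for variable length codes. Our lower bounds
apply all the more to a worst-case length budget. We do not determine the polynomial time
threshold for such a budget in general. Corollary \ref{cor:worst} finds it to first order
for {\sc Max-Cut} at low rates, and Section \ref{sec:3sat} shows that the two kinds of
budget can differ.

Without a limit on the rate, the polynomial time part is the theorem of Raghavendra
\cite{Rag08}, and for {\sc Max-Cut} it is due to \cite{GW95,KKMO07,MOO10}. We use
Raghavendra's reduction and the folding of Raghavendra and Steurer \cite{RS09}. The
{\sc Max-Cut} analysis uses the rounding of Feige and Langberg \cite{FL06}, the graphs of
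Feige and Schechtman \cite{FS02}, and the minimax approach of O'Donnell and Wu
\cite{OW08}. Roundings that preserve entropy were used by Li and Risteski \cite{LR16} to
estimate partition functions. Rate-distortion theory for Kolmogorov complexity, without
time bounds, is developed in \cite{VV10}.

The proofs have two steps. The first shows that description length can be exchanged for
the cost of a soft assignment, efficiently and in both directions. The second carries this
cost through the rounding and the hardness reduction. This works because folding preserves
the cost, averaging does not increase it, and the invariance principle controls it.

\tableofcontents

\section{Tools}\label{sec:tools}

Logarithms are to base 2, and $H$ is Shannon entropy. For a statement $A$, $[A]$ is its
indicator. Prefix complexity satisfies Kraft's inequality $\sum_x2^{-\K(x)}\le1$. Fix an
alphabet $[q]$, an arity $k$, and a finite set $\Lambda$ of predicates
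$P:[q]^k\to\{0,1\}$, none identically zero. Constants may depend on $\Lambda$. Each $P$
is extended multilinearly to $k$-tuples of distributions on $[q]$.

A \emph{template} $T$ consists of a finite set $V$ of variables, a probability
distribution $\omega$ on $V$, and a probability distribution on constraints
$C=(P,v_1,\dots,v_k)$. An \emph{instance} is a template in which $V=[n]$, $\omega$ is
uniform, the constraint weights are rational, and each constraint has $k$ distinct
variables. A soft assignment $m=(m_v)_{v\in V}$ has
$$\val_T(m)=\E_C\,P(m_{v_1},\dots,m_{v_k}),\qquad
\cost_T(m)=H(\E_{v\sim\omega}m_v)-\E_{v\sim\omega}H(m_v).$$
Thus the positions of a constraint are sampled independently, even when a variable
repeats. Ordinary assignments are soft assignments made of point masses, and $\opt(T)$ is
their largest value. Every instance has $\opt\ge q^{-k}$.

Value and cost are uniformly continuous in $m$ for the supremum norm, and in the two
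distributions of $T$ for total variation. The modulus of continuity does not depend on
$|V|$. So weights can be rounded to rationals whenever this is needed.

For $R,\lambda\geq 0$ define
$$D_T(R)=\max\{\E\,\val_T(m):\E\,\cost_T(m)\le R\},\qquad
\Psi_T(\lambda)=\max_m\big(\val_T(m)-\lambda\,\cost_T(m)\big),$$
where the first maximum is over random soft assignments. The pairs $(\cost,\val)$ form a
compact planar set that contains a point of cost 0. Hence $\Psi_T\ge0$, and $D_T$ is
continuous, concave and nondecreasing. It is attained by a mixture of at most three soft
assignments, and
\begin{equation}\label{eq:dual}
D_T(R)=\inf_{\lambda\ge0}\big(\Psi_T(\lambda)+\lambda R\big).
\end{equation}

An \emph{SDP solution} has a unit vector $y_0$ and, for each $v$, pairwise orthogonal
vectors $(y_{v,a})_{a\in[q]}$ with sum $y_0$. It also has a distribution $p_C$ on $[q]^k$
for each constraint, such that
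$$\langle y_{v_i,a},y_{v_j,b}\rangle=\Pr_{z\sim p_C}[z_i=a,\ z_j=b]
\qquad\text{for all }i,j,a,b.$$
We write $p_v(a)=\|y_{v,a}\|^2$. The maximum of $\E_C\E_{z\sim p_C}P(z)$ over SDP
solutions is $\sdp(T)\ge\opt(T)$.

A map $\phi:V\to V'$ defines the \emph{folded} template $T/\phi$, by pushing both
distributions forward. A soft assignment $m$ of $T/\phi$ pulls back to the soft assignment
$m\circ\phi$ of $T$, which has the same value and the same cost.

\begin{thr}[\cite{RS09}]\label{thr:fold}
For every $\eps>0$ there is a constant $N$ such that, given $T$, one can find in
polynomial time a map $\phi:V\to[N]$ with $\sdp(T/\phi)\ge\sdp(T)-\eps$.
\end{thr}

A \emph{unique game} is a distribution on the edges $(s,w)$ of a bipartite graph, with a
permutation $\pi_{sw}$ of $[L]$ on each edge. A labeling $\ell$ of the vertices satisfies
the edge if $\ell(w)=\pi_{sw}(\ell(s))$. The value of the game is the largest probability
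with which a labeling satisfies a random edge.

\begin{thr}[Unique Games Theorem \cite{Ope26}]\label{thr:ug}
For every $\eta>0$ there are a constant $L$ and a polynomial time map from 3-CNF formulas
to unique games over $[L]$. Satisfiable formulas go to games of value at least $1-\eta$,
and unsatisfiable formulas go to games of value at most $\eta$.
\end{thr}

Let $g$ be a vector valued function of $L$ independent, identically distributed
coordinates. The \emph{influence} of coordinate $\ell$ is $\E\|g-\E_\ell g\|^2$, where
$\E_\ell$ averages over that coordinate. It is convex in $g$. The operator $N_\gamma$
averages over resampling each coordinate independently with probability $\gamma$. If $f$
takes values in a probability simplex, then the influences of $N_\gamma f$ are at most 1
and sum to at most $1/\gamma$.

\begin{thr}[Invariance principle \cite{MOO10,IM12}]\label{thr:inv}
Let $Z$ be a random vector with finite support, and let $Z'$ be Gaussian with the same
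mean and covariance. Let $\Xi:\R^d\to\R$ be bounded and uniformly continuous, and let
$\gamma,\eps>0$. There is $\tau>0$ such that the following holds for all $L$. Let $f$ be
a $[0,1]^d$-valued function of $L$ independent copies of $Z$. Write $g=N_\gamma f$ as a
polynomial that is affine in each copy. If all influences of $g$ are at most $\tau$, then
$$|\E\,\Xi(g(Z_1,\dots,Z_L))-\E\,\Xi(g(Z'_1,\dots,Z'_L))|\le\eps.$$
\end{thr}
The usual statement is for Lipschitz $\Xi$. This form follows by uniform approximation.

For bounded $f:\R^d\to\R$, let $S_\rho(f)=\E f(X)f(Y)$ and $U_\rho f(x)=\E[f(Y)\mid X=x]$,
where $X,Y$ are standard Gaussian vectors with correlation $\rho$. Then
$S_\rho(f)=\sum_j\rho^j\|f_j\|^2$, where $f_j$ is the part of $f$ of Hermite degree $j$.

\begin{thr}[\cite{Bor85}]\label{thr:borell}
Let $f^*:\R\to\R$ be the nondecreasing function with the same distribution as $f$ under
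Gaussian measure. Then $S_\rho(f)\le S_\rho(f^*)$ for $0\le\rho\le1$.
\end{thr}

The next two lemmas connect cost with description length. The first uses the soft covering
argument of Wyner \cite{Wyn75}, in the high probability form of Cuff \cite{Cuf16}.

\begin{lmm}[From cost to length]\label{lmm:enc}
For every $\eps>0$ there are a deterministic polynomial time encoder and a table look-up
decoder with the following property. Given an instance $I$ with $n$ variables, $n$ large,
and a rational soft assignment $m$, the encoder outputs at most $(\cost_I(m)+\eps)n$ bits.
They decode to an assignment $x$ with $\val_I(x)\ge\val_I(m)-\eps$ and
$\K(x)\le(\cost_I(m)+\eps)n$. The table depends only on $q$, $k$ and $\eps$.
\end{lmm}
\begin{proof}
Fix a small $\delta>0$. Choose a finite set $\mathcal G$ of rational distributions on
$[q]$ with positive entries, so fine that moving every $m_v$ to a nearest member of
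$\mathcal G$ changes value and cost by at most $\delta$. From now on $m_v\in\mathcal G$.

Cut $[n]$ into blocks of a large constant length $B$. For a block with distributions
$m_1,\dots,m_B$, let $\nu$ be their average, let $Q$ be their product, and let
$r=BH(\nu)-\sum_iH(m_i)$. For $y\sim Q$, the quantity $\log(Q(y)/\nu^B(y))$ has mean $r$.
It is a sum of $B$ independent terms that are bounded in terms of $\mathcal G$. So the set
$A$ on which it is at most $r+\delta B$ has $Q(A)\ge1-\delta$. Put
$b=\lceil r+2\delta B\rceil$.

There are $B^{O(1)}$ possible pairs $(\nu,b)$. For each pair, draw a list
$y_1,\dots,y_{2^b}$ independently from $\nu^B$. The block gives the entries of its list
the weights
$$w_j=2^{-b}\,[y_j\in A]\,Q(y_j)/\nu^B(y_j)\le2^{-\delta B}.$$
For an event $E\subseteq[q]^B$, the sum $\sum_jw_j[y_j\in E]$ has mean $Q(E\cap A)$ and
variance at most $2^{-\delta B}$. By Bernstein's inequality, it deviates from its mean by
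more than $\delta$ with probability at most $2\exp(-\delta^22^{\delta B}/3)$. There are
$|\mathcal G|^B$ possible blocks, and $B^{O(1)}$ events that depend on at most $k$
coordinates. So for large $B$ there are lists for which no such deviation occurs. They
form the table. After normalization, the weights give a distribution $\tilde Q$ on the
list whose marginal on any $k$ coordinates is within $O(\delta)$ of that of $Q$.

A block is encoded by $(\nu,b,j)$, which takes at most $r+3\delta B$ bits. By concavity of
$H$, the numbers $r$ of all blocks sum to at most $n\,\cost_I(m)$. The number $n$ and the
fewer than $B$ leftover symbols are written out directly.

Sample the blocks independently from their distributions $\tilde Q$, and the leftover
symbols from $m$. A constraint has $k$ distinct variables, lying in at most $k$ blocks. So
the expected value is at least $\val_I(m)-O(k\delta)$. The encoder fixes the blocks and
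leftover symbols one at a time, never letting the conditional expectation decrease. Taking
$\delta$ small enough gives the lemma.
\end{proof}

\begin{lmm}[From length to cost]\label{lmm:blow}
For every $\eps>0$ there is a constant $c$ with the following property. Given a template
$T$ and $n\ge c|V|^2$, one can sample in polynomial time an instance $I$ on $n$ variables,
together with a polynomial time map $x\mapsto m^x$ from assignments of $I$ to soft
assignments of $T$. They satisfy $\opt(I)\ge\opt(T)$ and
$|\val_I(x)-\val_T(m^x)|\le\eps$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
\K(x)\ge(\cost_T(m^x)-\eps)\,n\qquad\text{for all }x\in[q]^n.
\end{equation}
\end{lmm}
\begin{proof}
Choose integers $n_v\ge k^2/\eps$ with sum $n$ and
$\sum_v|n_v/n-\omega(v)|=O_\eps(|V|/n)$. Let $\sigma:[n]\to V$ be uniformly random subject
to $|\sigma^{-1}(v)|=n_v$. Spread the weight of each constraint $(P,v_1,\dots,v_k)$ evenly
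over all $(P,i_1,\dots,i_k)$ with distinct $i_j\in\sigma^{-1}(v_j)$. This defines $I$. Let
$m^x_v$ be the empirical distribution of $x$ on $\sigma^{-1}(v)$.

Assignments that are constant on each set $\sigma^{-1}(v)$ show that $\opt(I)\ge\opt(T)$.
If the $i_j$ were chosen independently, the value of $x$ would be exactly $\val_T(m^x)$.
Independent choices collide with probability at most $\eps$, which gives the bound on
values.

Fix $x$, and let $J$ be the empirical mutual information between the strings $\sigma$ and
$x$. Write $\hat H$ for empirical entropy. There are at least
$(n+1)^{-|V|}2^{n\hat H(\sigma)}$ choices of $\sigma$. At most $2^{n\hat H(\sigma|x)}$ of
them have any given joint type with $x$, and there are at most $(n+1)^{q|V|}$ joint types.
Therefore
$$\Pr_\sigma\big[nJ\ge\K(x)+\eps n/2\big]\le(n+1)^{(q+1)|V|}\,2^{-\eps n/2}\,2^{-\K(x)}.$$
By Kraft's inequality, the sum over all $x$ is at most $1/2$ when $c$ is large. Finally,
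$J$ is the cost of $m^x$ under the weights $n_v/n$. For large $c$ this is within $\eps/2$
of $\cost_T(m^x)$.
\end{proof}

\section{Examples}

We first treat an arbitrary set of predicates, and then evaluate the answer for particular
problems.

\subsection{{\sc Max-CSP}}\label{sec:csp}

The input to {\sc Max-CSP} is an instance over $\Lambda$, and the goal is an assignment of
large value. Define
$$\alpha^*(R)=\inf_T\frac{D_T(R)}{\opt(T)},\qquad\alpha(R)=\inf_T\frac{D_T(R)}{\sdp(T)},$$
where $T$ ranges over templates for which the denominator is positive. Then
$\alpha\le\alpha^*\le1$. Both functions are concave, so they are continuous for $R>0$.

Folding does not increase $D_T$. Folding along an optimal assignment shows that the first
infimum can be restricted to templates with $q$ variables. By Theorem \ref{thr:fold}, the
second is approximated to any given accuracy by templates of bounded size.

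\begin{thr}\label{thr:csp}
Let $R>0$ and $\eps>0$.
\begin{enumerate}
\item Some procedure has rate $R$ and ratio $\alpha^*(R)-\eps$. No procedure has rate $R$
and ratio $\alpha^*(R)+\eps$.
\item Some polynomial time procedure has rate $R$ and ratio $\alpha(R)-\eps$.
\item If $\NP\ne\RP$, no polynomial time procedure has rate $R$ and ratio
$\alpha(R)+\eps$.
\end{enumerate}
The procedures in parts 1 and 2 output descriptions of expected length at most $Rn$ for
the decoder of Lemma \ref{lmm:enc}.
\end{thr}

Part 3 needs the following lemma. The construction is that of \cite{Rag08}, with weights
placed on the variables. The new point is that its soundness analysis also controls the
cost.

\begin{lmm}\label{lmm:red}
For every template $T$, $\lambda\ge0$ and $0<\eps<1$, there is a polynomial time map from
3-CNF formulas to templates $T'$ with the following property. If the formula is
satisfiable, then $\opt(T')\ge\sdp(T)-\eps$. Otherwise
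$\Psi_{T'}(\lambda)\le\Psi_T(\lambda)+\eps$.
\end{lmm}
\begin{proof}
Fix an optimal SDP solution of $T$ and put $\gamma=\eps/(2k)$. We will choose $\tau$, and
then $\eta\le\gamma$. Apply Theorem \ref{thr:ug} to the formula. For $z\in[q]^L$, define
$\pi z$ by $(\pi z)_{\pi(\ell)}=z_\ell$.

The variables of $T'$ are the triples $(w,v,z)$, where $w$ is a right vertex of the game,
$v\in V$, and $z$ is in the support of $p_v^L$. The weight of a triple is
$\Pr[w]\,\omega(v)\,p_v^L(z)$. A constraint of $T'$ is sampled as follows.
\begin{enumerate}
\item Draw a left vertex $s$, and then $k$ independent edges $(s,w_j)$ conditioned on $s$.
\item Draw a constraint $C=(P,v_1,\dots,v_k)$ of $T$. Draw $z_1,\dots,z_k\in[q]^L$ so that
the $L$ tuples $(z_{1,\ell},\dots,z_{k,\ell})$ are independent with law $p_C$.
\item Obtain $\tilde z_j$ from $z_j$ by resampling each coordinate from $p_{v_j}$ with
probability $\gamma$, independently for all $j$ and all coordinates.
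\item Apply $P$ to the variables $(w_j,v_j,\pi_{sw_j}\tilde z_j)$.
\end{enumerate}
The factors of these weights that come from $T$ are finitely many constants. They can be
rounded to rationals with arbitrarily small effect, so we ignore the rounding.

Suppose a labeling satisfies a $1-\eta$ fraction of the edges. Assign to $(w,v,z)$ the
coordinate of $z$ named by the label of $w$. Except with probability $k\eta+k\gamma$, all
$k$ edges are satisfied and the coordinate named by the label of $s$ is never resampled.
In that case $P$ is applied to this coordinate of $z_1,\dots,z_k$, a tuple with law $p_C$.
So $\opt(T')\ge\sdp(T)-\eps$.

Now suppose the game has value at most $\eta$, and let $m$ be a soft assignment of $T'$.
Write $F_{w,v}(z)=m_{(w,v,z)}$, and define
$$f_{s,v}(z)=\E_{w|s}F_{w,v}(\pi_{sw}z),\qquad g_{s,v}=N_\gamma f_{s,v}.$$
With $C,z_1,\dots,z_k$ as in step 2, and with $v\sim\omega$ and $z\sim p_v^L$, put
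$$a_s=\E\,P\big(g_{s,v_1}(z_1),\dots,g_{s,v_k}(z_k)\big),\qquad
b_s=H\big(\E\,g_{s,v}(z)\big)-\E\,H\big(g_{s,v}(z)\big).$$
Multilinearity gives $\val_{T'}(m)=\E_sa_s$. The vector $g_{s,v}(z)$ is the average of $m$
over a randomly chosen variable of $T'$. When $s,v,z$ are random too, that variable is
distributed according to the weights of $T'$. Concavity of $H$, applied to each of the two
terms of the cost, gives $\cost_{T'}(m)\ge\E_sb_s$. Hence
\begin{equation}\label{eq:avg}
\val_{T'}(m)-\lambda\,\cost_{T'}(m)\le\E_s(a_s-\lambda b_s).
\end{equation}

Call $s$ \emph{bad} if some coordinate $\ell$ has influence above $\tau$ on some
$g_{s,v}$, and give $s$ such a label $\ell$. By convexity, with probability at least
$\tau/2$ over the edge $(s,w)$, the coordinate $\pi_{sw}(\ell)$ has influence at least
$\tau/2$ on $N_\gamma F_{w,v}$. For each $w$, at most $2|V|/(\gamma\tau)$ coordinates have
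this much influence for some $v$. Label $w$ with a random one of them. This shows that
$$\eta\ge\Pr[s\text{ is bad}]\cdot\gamma\tau^2/(4|V|).$$
We choose $\eta$ so small that $s$ is bad with probability at most $\eps/2$.

Fix an $s$ that is not bad. Write $g_{s,v}$ as a polynomial in the indicators
$[z_\ell=a]$ that is affine in the indicators of each coordinate $\ell$. Let
$\zeta_1,\dots,\zeta_L$ be independent standard Gaussian vectors in the space orthogonal
to $y_0$. Substitute $\langle y_{v,a},y_0+\zeta_\ell\rangle$ for $[z_\ell=a]$, and apply
the Euclidean projection $\Pi$ onto the probability simplex. This defines a random soft
assignment $m^\zeta$ of $T$.

By the SDP constraints, the substituted Gaussians have the same first and second moments
as the indicators, jointly over the positions of any one constraint. Apply Theorem
\ref{thr:inv} to each constraint with the test function $P(\Pi\cdot,\dots,\Pi\cdot)$.
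Apply it also to each variable with $H\circ\Pi$ and with the coordinates of $\Pi$. With
errors that tend to 0 as $\tau\to0$, uniformly in $L$, we get
$$\E_\zeta\val_T(m^\zeta)=a_s+o(1),\qquad\E_\zeta m^\zeta_v=\E_z\,g_{s,v}(z)+o(1),$$
$$\E_\zeta H(m^\zeta_v)=\E_z\,H(g_{s,v}(z))+o(1).$$
Also $\E_\zeta H(\E_vm^\zeta_v)\le H(\E_\zeta\E_vm^\zeta_v)$, so
$\E_\zeta\cost_T(m^\zeta)\le b_s+o(1)$. Every $m^\zeta$ satisfies
$\val_T-\lambda\,\cost_T\le\Psi_T(\lambda)$. For small enough $\tau$ it follows that
$a_s-\lambda b_s\le\Psi_T(\lambda)+\eps/2$. For bad $s$ we have $a_s-\lambda b_s\le1$.
Equation \ref{eq:avg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:csp}]
Let $R'<R$ be close to $R$, and let $\delta<(R-R')/2$ be small. Since instances have
$\opt\ge q^{-k}$, an additive error $\delta$ changes a ratio by $O(\delta)$.

\emph{Part 1.} An instance $I$ is a template. So it has a random soft assignment with
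expected cost at most $R'$ and expected value at least $\alpha^*(R')\opt(I)$. Apply Lemma
\ref{lmm:enc} to it. For the converse, choose $T$ with $D_T(R)/\opt(T)$ close to
$\alpha^*(R)$. Lemma \ref{lmm:blow}, with error $\delta$, gives arbitrarily large
instances $I$ that satisfy Equation \ref{eq:good}. If $\E\,\K(x)\le Rn$, then
$\E\,\cost_T(m^x)\le R+\delta$. So $\E\,\val_I(x)\le D_T(R+\delta)+\delta$, while
$\opt(I)\ge\opt(T)$. Let $\delta\to0$.

\emph{Part 2.} Given $I$, Theorem \ref{thr:fold} finds a folding $T$ with a bounded number
of variables and $\sdp(T)\ge\opt(I)-\delta$. Search a grid of constant size for a mixture
of three soft assignments of $T$ with expected cost at most $R'+\delta$ and expected value
at least $D_T(R')-\delta$. Sample from the mixture, pull the result back to $I$, and apply
Lemma \ref{lmm:enc}. The expected length is at most $(R'+2\delta)n\le Rn$. The expected
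value is at least $\alpha(R')\opt(I)-3\delta$.

\emph{Part 3.} Suppose a polynomial time procedure has rate $R$ and ratio $a$, where
$\alpha(R)<a\le1$. By Equation \ref{eq:dual} there are $T$, $\lambda\ge0$ and $\theta>0$
with
$$\Psi_T(\lambda)+\lambda R+5\theta\le a\,\sdp(T).$$
Given a 3-CNF formula, build $T'$ by Lemma \ref{lmm:red} with error $\theta$. Sample a
large instance $I$ from $T'$ by Lemma \ref{lmm:blow} with error $\theta/(1+\lambda)$. Run
the procedure on $I$ to obtain $x$, and let
$$Z=\val_{T'}(m^x)-\lambda\,\cost_{T'}(m^x).$$
Unlike $\K(x)$, the number $Z$ can be computed in polynomial time to any fixed accuracy.

If the formula is unsatisfiable, then always $Z\le\Psi_T(\lambda)+\theta$. If it is
satisfiable and $I$ satisfies Equation \ref{eq:good}, then
$$\E Z\ge a(\sdp(T)-\theta)-\lambda R-\theta\ge\Psi_T(\lambda)+3\theta.$$
Since $Z\le1$, a satisfiable formula gives $Z\ge\Psi_T(\lambda)+2\theta$ with probability
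at least $\theta/2$ overall. Repeating this test puts {\sc 3-Sat} in $\RP$.
\end{proof}

\subsection{{\sc Max-Cut}}\label{sec:cut}

In the remaining examples the alphabet is $\{-1,1\}$, and $m_v$ is identified with its
mean in $[-1,1]$. Then $\cost_T(m)=\E_v\iota(m_v)-\iota(\E_vm_v)\le\E_v\iota(m_v)$, where
$$\iota(y)=\psi(y^2),\qquad\psi(t)=\frac1{\ln2}\sum_{j\ge1}\frac{t^j}{2j(2j-1)}.$$
The function $\psi$ is increasing and strongly convex, with $t/(2\ln2)\le\psi(t)\le t$.
Expanding the even powers gives, for $|a|+|b|\le1$,
\begin{equation}\label{eq:sym}
\tfrac12\iota(a+b)+\tfrac12\iota(a-b)-\iota(a)\ge\iota(b).
\end{equation}
For $0<R\le1$, let $\mu\in(0,1]$ solve $\iota(\mu)=R$. Then $\mu^2=\Theta(R)$, and
$\mu^2=2R\ln2-O(R^2)$. Let $\clip$ be the projection of $\R$ onto $[-1,1]$. An SDP solution
gives unit vectors $u_v=y_{v,1}-y_{v,-1}$.

{\sc Max-Cut} has the single predicate $(1-x_1x_2)/2$. An edge $vv'$ contributes
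$(1-\langle u_v,u_{v'}\rangle)/2$ to the SDP value. Every family of unit vectors $u_v$
arises from an SDP solution: take $y_0$ orthogonal to all of them and
$y_{v,\pm1}=(y_0\pm u_v)/2$.

Let $\mathcal F_R$ be the set of odd nondecreasing $f:\R\to[-1,1]$ with
$\E\,\iota(f(X))\le R$. By \cite{GW95}, $\gw$ is the minimum of
$(1+S_\rho(\sgn))/(1+\rho)$, and it is attained only at $\rho_*=0.689\ldots$.

\begin{thr}\label{thr:cut}
For {\sc Max-Cut} and $0<R\le1$:
\begin{enumerate}
\item $\alpha^*(R)=(1+\mu^2)/2$.
\item $\displaystyle\alpha(R)=\max_{f\in\mathcal F_R}\min_{0\le\rho\le1}
\frac{1+S_\rho(f)}{1+\rho}=\min_{0\le\rho\le1}\max_{f\in\mathcal F_R}
\frac{1+S_\rho(f)}{1+\rho}$.
\item $\alpha^*(R)-\alpha(R)=\Theta(R^3)$.
\item $\gw-\alpha(R)=\Theta((1-R)^2)$.
\end{enumerate}
\end{thr}
\begin{proof}
\emph{Part 1.} If $x$ is an optimal cut, then $m=\mu x$ has cost at most $R$. It gives
value $(1+\mu^2)/2$ to every edge that $x$ cuts. Conversely, take one edge whose two ends
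have equal weight. Put $b=(m_1-m_2)/2$. The value is at most $(1+b^2)/2$, and by Equation
\ref{eq:sym} the cost is at least $\psi(b^2)$. By convexity, expected cost at most $R$
forces $\E b^2\le\mu^2$.

\emph{Part 2.} Let $\varphi_\rho$ be the joint density of $(X,Y)$ in dimension one. For odd
$f$ and $0\le\rho<1$,
\begin{equation}\label{eq:kernel}
S_\rho(f)=2\int_0^\infty\!\!\int_0^\infty
\big(\varphi_\rho(x,y)-\varphi_\rho(x,-y)\big)f(x)f(y)\,dx\,dy,
\end{equation}
and the kernel is nonnegative. Represent $f$ by $F=f^2$ on $(0,\infty)$. Then
$\mathcal F_R$ is convex, because $\psi$ is convex. It is compact in Gaussian $L^1$ by
Helly's selection theorem. The functional $S_\rho$ is continuous in $F$. It is concave in
$F$ because $\sqrt{F(x)F(y)}$ is, and $S_1$ is linear in $F$. Therefore
$\Phi_\rho(R)=\max_{f\in\mathcal F_R}S_\rho(f)$ is concave and nondecreasing in $R$. By the
Hermite expansion, $S_\rho(f)$ is convex in $\rho\in[0,1]$, so the ratio in part 2 is
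quasiconvex in $\rho$. Sion's minimax theorem gives the second equality.

For the lower bound on $\alpha(R)$, take an optimal SDP solution of a template and a
standard Gaussian vector $\zeta$. Set $m_v=f(\langle u_v,\zeta\rangle)$. The expectation
of $\E_v\iota(m_v)$ is at most $R$. An edge with $\langle u_v,u_{v'}\rangle=-\rho$ has SDP
value $(1+\rho)/2$ and expected value $(1+S_\rho(f))/2$, since $f$ is odd. For $\rho<0$ we
have $S_\rho(f)\ge\rho$, so only $\rho\in[0,1]$ matters.

For the upper bound, fix $\rho\in[0,1]$ and partition $\R^d$ into finitely many narrow
cones. The variables of $T$ are the cones, weighted by Gaussian measure. An edge joins the
cones that contain two Gaussian vectors with correlation $-\rho$. Choosing a unit vector
in each cone gives $\sdp(T)\ge(1+\rho)/2-o(1)$, as $d$ grows and the cones shrink.

A soft assignment of $T$ is a function $f:\R^d\to[-1,1]$. Let $f_e$ and $f_o$ be its even
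and odd parts. Jensen's inequality and Equation \ref{eq:sym} give
$$\cost_T(f)\ge\E\,\iota(f)-\E\,\iota(f_e)\ge\E\,\iota(f_o).$$
Its value is $(1-S_\rho(f_e)+S_\rho(f_o))/2\le(1+S_\rho(f_o))/2$. The distribution of
$f_o$ is symmetric, so its nondecreasing rearrangement is odd. Theorem \ref{thr:borell}
gives $\val_T(f)\le(1+\Phi_\rho(\cost_T(f)))/2$. By concavity,
$D_T(R)\le(1+\Phi_\rho(R))/2$.

\emph{Part 3.} For the upper bound on the gap we may assume that $R$ is small. Let
$w=8\mu^2$ and $f(x)=a\,\clip(x/w)$, with $a\in[\mu,2\mu]$ chosen so that
$\E\,\psi(f^2)=R$. Then
$$\psi(\mu^2)=\E\,\psi(f^2)\le\psi(\E f^2)+O(\mathrm{Var}(f^2))=\psi(\E f^2)+O(w\mu^4),$$
so $\E f^2\ge\mu^2-O(\mu^6)$. The Hermite expansion gives
$$\E f^2-S_\rho(f)\le(1-\rho)\,\E (f')^2\le(1-\rho)a^2/w\le(1-\rho)/2.$$
Hence $1+S_\rho(f)\ge(1+\E f^2)(1+\rho)/2$ for all $\rho\in[0,1]$. So
$\alpha(R)\ge\alpha^*(R)-O(\mu^6)$.

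For the lower bound on the gap, note that $\alpha(R)\le\gw$ by part 2 and Equation
\ref{eq:kernel}. If $R\ge0.9$, then $\alpha^*(R)\ge0.95$ and we are done. Otherwise
$\psi'(\mu^2)=O(1)$. Let $0<h\le\mu/2$, $\rho=1-h^2$ and $w=h/\mu$. We claim that every
$f\in\mathcal F_R$ has
\begin{equation}\label{eq:loss}
S_\rho(f)\le\mu^2-ch\mu^3
\end{equation}
for an absolute constant $c\in(0,1]$. We use
$S_\rho(f)=\E f^2-\frac12\E(f(X)-f(Y))^2$ and $\E f^2\le\mu^2$.

Suppose $f(w)\le\mu/2$. Then $f^2\le\mu^2/4$ on $[-w,w]$. Strong convexity gives
$$R\ge\psi(\mu^2)+\psi'(\mu^2)(\E f^2-\mu^2)+\Omega(w\mu^4),$$
so $\E f^2\le\mu^2-\Omega(h\mu^3)$.

Suppose instead that $f(w)>\mu/2$. Then $\int_{-w-h}^w(f(x+h)-f(x))\,dx\ge h\mu$. The
density $\varphi_\rho(x,y)$ is $\Omega(1/h)$ when $|x|\le1$ and $h\le y-x\le2h$.
Monotonicity and the Cauchy--Schwarz inequality give
$$\E(f(X)-f(Y))^2\ge\Omega(1)\int_{-w-h}^w(f(x+h)-f(x))^2dx\ge\Omega(h^2\mu^2/w)
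=\Omega(h\mu^3).$$
This proves Equation \ref{eq:loss}. By part 2,
$\alpha(R)\le\alpha^*(R)+h^2-ch\mu^3/2$. Take $h=c\mu^3/4$.

\emph{Part 4.} For the upper bound on the loss we may assume that $R$ is near 1. Let
$f(x)=\sgn(x)[\,|x|>w]$, where $\Pr[|X|\le w]=1-R$. Since $S_\rho$ is a positive
semidefinite form,
$$S_\rho(f)\ge S_\rho(\sgn)-2\,\E\big([\,|X|\le w]\,|U_\rho\sgn(X)|\big).$$
We have $|U_\rho\sgn(x)|\le\min(1,|x|/\sqrt{1-\rho^2})$. So the loss is $O((1-R)^2)$ for
$\rho\le0.9$. For $\rho\ge0.9$ it is $O(1-R)$, and there the ratio of $\sgn$ exceeds $\gw$
by a constant.

For the lower bound on the loss, let $t(x)=|U_{\rho_*}\sgn(x)|=\Omega(\min(|x|,1))$. By
Equation \ref{eq:kernel}, every $f\in\mathcal F_R$ satisfies
$$S_{\rho_*}(f)\le\E\big(f\,U_{\rho_*}\sgn\big)=S_{\rho_*}(\sgn)-\Delta,\qquad
\Delta=\E\big((1-|f|)\,t\big).$$
Use the inequality $H_2(r)\le\theta r+\log(1+2^{-\theta})$ with $r=(1-|f|)/2$ and
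$\theta=t/\tau$, and take expectations. This gives $1-R\le\Delta/(2\tau)+O(\tau)$ for all
$\tau>0$. Choosing $\tau$ to be a small multiple of $1-R$ gives
$\Delta=\Omega((1-R)^2)$.
\end{proof}

The construction in part 1 uses a single soft assignment. So every large graph has an
individual cut with ratio at least $\gw$ and complexity at most $0.654n$. By part 4 and
Theorem \ref{thr:csp}, if $\NP\ne\RP$ then a polynomial time procedure with ratio
$\gw-\eps$ needs rate $1-O(\sqrt\eps)$.

At low rates, polynomial time comes close to $\alpha^*$ even with a worst-case budget.

\begin{cor}\label{cor:worst}
For each fixed small $R>0$, a deterministic polynomial time encoder that uses at most $Rn$
bits on every large graph has ratio $\frac12+R\ln2-O(R^{3/2})$. No procedure with rate $R$
has ratio above $\frac12+R\ln2$.
\end{cor}
\begin{proof}
The second claim follows from $\mu^2\le2R\ln2$. For the first, fold the graph to a
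template $T$ of bounded size. Put $Q(m)=\val_T(m)-\frac12$ and $\chi(m)=\E_v\iota(m_v)$.
Let $M\ge0$ be the maximum of $Q$ subject to $\chi\le R$. For $0\le t\le1$ we have
$Q(tm)=t^2Q(m)$ and $\chi(tm)\le t^2\chi(m)$. So every $m$ has
$Q(m)\le M(1+\chi(m)/R)$.

Average this over the rounding in part 2 of Theorem \ref{thr:cut}, at rate $\sqrt R$. With
$\theta=R/(R+\sqrt R)$ we get $M\ge\theta(\alpha(\sqrt R)\,\sdp(T)-\frac12)$. Since
$\sdp(T)\le1$,
$$\tfrac12+M\ge\Big(\tfrac12+\theta\big(\alpha(\sqrt R)-\tfrac12\big)\Big)\sdp(T)
=\big(\tfrac12+R\ln2-O(R^{3/2})\big)\,\sdp(T).$$
Find a near maximizer by grid search and apply Lemma \ref{lmm:enc}. Running this with
$R-R^2$ in place of $R$ leaves room for the errors.
\end{proof}

\subsection{{\sc Max-2Sat}}\label{sec:2sat}

In {\sc Max-2Sat} each constraint is a disjunction of two literals. At low rates, almost
all of the gain that extra bits can buy is available in polynomial time. The same holds
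for all similar problems of arity two.

\begin{thr}\label{thr:2sat}
Let $\Lambda$ be a set of Boolean predicates of arity 2 that is closed under negating
inputs. For $0<R\le1$, we have $\alpha^*(R)\ge\alpha^*(0)+(1-\alpha^*(0))R$ and
$\alpha^*(R)-\alpha(R)=O(R^{3/2})$.
\end{thr}
\begin{proof}
The first claim follows from concavity and $\alpha^*(1)=1$. For the second, assume that
$R$ is small.

A distribution on pairs $(P,a)$, with $a\in\{-1,1\}^k$, defines a \emph{planted} template
on two variables $x_1,x_{-1}$ of equal weight. To sample a constraint, draw $(P,a)$ and a
uniform $s\in\{-1,1\}^k$, and take $P(a_1s_1x_{s_1},\dots,a_ks_kx_{s_k})$. The assignment
$x_s=s$ has value $\E P(a)$. A soft assignment with $b=(m_1-m_{-1})/2$ has value
$\E P(ba)$. By Equation \ref{eq:sym}, its cost is at least $\iota(b)$.

Given $T$ and an optimal SDP solution, form the planted template by drawing a constraint
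$C$ of $T$ and $a\sim p_C$. Its optimum is at least $\sdp(T)$. Write
$\E P(ba)=c_0+c_1b+c_2b^2$. By the definition of $\alpha^*$, there is a random $b$ whose
moments $M_1=\E b$ and $M_2=\E b^2$ satisfy
$$c_0+c_1M_1+c_2M_2\ge\alpha^*(R)\,\sdp(T),\qquad M_2\le2R\ln2.$$

Let $\xi$ be Gaussian with these two moments. Let $\zeta$ be an independent standard
Gaussian vector in the space orthogonal to $y_0$. Put
$Y_v=\langle u_v,\xi y_0+\sqrt{M_2}\,\zeta\rangle$. Then
$\E Y_v=M_1\langle u_v,y_0\rangle$ and $\E Y_vY_{v'}=M_2\langle u_v,u_{v'}\rangle$. So the
polynomial $\val_T(Y)$ has expectation $c_0+c_1M_1+c_2M_2$.

Passing to $m_v=\clip(Y_v)$ changes this expectation by $e^{-\Omega(1/R)}$. Since
$\iota(y)\le y^2/(2\ln2)+y^4$, the expected cost is at most $R+O(R^2)$. Replace $m$ by the
zero vector, which has value $c_0$, with probability $O(R)$. This brings the expected cost
down to $R$. It loses $O(R^{3/2})$ in value, because $c_1M_1+c_2M_2=O(\sqrt R)$.

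Thus $D_T(R)\ge\alpha^*(R)\,\sdp(T)-O(R^{3/2})$. Templates with $\sdp(T)<1/4$ can be
ignored, since $D_T(R)\ge1/4$.
\end{proof}

\subsection{{\sc Max-3Sat}}\label{sec:3sat}

Here each constraint is a disjunction of exactly three literals. This example shows that
Theorem \ref{thr:2sat} fails at arity three, in agreement with H\aa stad's theorem
\cite{Has01}. It also separates expected length from worst-case length at low rates.

\begin{thr}
For {\sc Max-3Sat} and $0<R\le1$, we have $\alpha(R)=7/8$ and $\alpha^*(R)\ge(7+R)/8$. For
every $\eps>0$ there are arbitrarily large satisfiable instances on which every $x$ with
$\K(x)\le Rn$ has value at most $(7+\mu^3)/8+\eps$, where $\mu^3=\Theta(R^{3/2})$.
\end{thr}
\begin{proof}
The zero vector has cost 0 and value $7/8$. Together with concavity and $\alpha^*(1)=1$,
this gives both lower bounds.

Take the template of all eight clauses on three variables. Every soft assignment has value
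$7/8$. For each clause, let $p_C$ be uniform on the four assignments that make an odd
number of its literals true. These distributions are pairwise uniform, so they agree with
orthonormal vectors $y_0,u_1,u_2,u_3$. Hence $\sdp=1$ and $\alpha(R)=7/8$.

For the last claim, form the planted template of Section \ref{sec:2sat}, with $P$ the
disjunction and $a$ uniform on the inputs with an odd number of true entries. It is
satisfiable, and $\E P(ba)=(7+b^3)/8$. Apply Lemma \ref{lmm:blow} with a small error
$\delta$. If $\K(x)\le Rn$, then $m^x$ has $\iota(b)\le R+\delta$, which gives the bound.
\end{proof}

\begin{thebibliography}{KKMO07}

\bibitem[Bor85]{Bor85} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity
process. \emph{Z. Wahrsch. Verw. Gebiete}, 70, 1985.

\bibitem[Cuf16]{Cuf16} P. Cuff. Soft covering with high probability. In \emph{ISIT}, 2016.

\bibitem[Eps22a]{Eps22a} S. Epstein. 22 examples of solution compression via
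derandomization. arXiv:2208.11562, 2022.

\bibitem[Eps22b]{Eps22b} S. Epstein. Derandomization under different resource constraints.
arXiv:2211.14640, 2022.

\bibitem[Eps23]{Eps23} S. Epstein. How to compress the solution. arXiv:2303.05616, 2023.

\bibitem[FL06]{FL06} U. Feige and M. Langberg. The RPR$^2$ rounding technique for
semidefinite programs. \emph{J. Algorithms}, 60, 2006.

\bibitem[FS02]{FS02} U. Feige and G. Schechtman. On the optimality of the random
hyperplane rounding technique for MAX CUT. \emph{Random Structures Algorithms}, 20, 2002.

\bibitem[GW95]{GW95} M. Goemans and D. Williamson. Improved approximation algorithms for
maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42,
1995.

\bibitem[H\aa s01]{Has01} J. H\aa stad. Some optimal inapproximability results.
\emph{J. ACM}, 48, 2001.

\bibitem[IM12]{IM12} M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with
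discrete applications. \emph{Israel J. Math.}, 189, 2012.

\bibitem[Kho02]{Kho02} S. Khot. On the power of unique 2-prover 1-round games. In
\emph{STOC}, 2002.

\bibitem[KKMO07]{KKMO07} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal
inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.},
37, 2007.

\bibitem[LR16]{LR16} Y. Li and A. Risteski. Approximate maximum entropy principles via
Goemans--Williamson with applications to provable variational methods. In \emph{NIPS},
2016.

\bibitem[MOO10]{MOO10} E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of
functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.

\bibitem[Ope26]{Ope26} OpenAI. The Unique Games Theorem. Preprint,
\texttt{github.com/openai/math}, September 2026.

\bibitem[OW08]{OW08} R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and
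equally optimal Long Code tests. In \emph{STOC}, 2008.

\bibitem[Rag08]{Rag08} P. Raghavendra. Optimal algorithms and inapproximability results
for every CSP? In \emph{STOC}, 2008.

\bibitem[RS09]{RS09} P. Raghavendra and D. Steurer. How to round any CSP. In \emph{FOCS},
2009.

\bibitem[VV10]{VV10} N. Vereshchagin and P. Vit\'anyi. Rate distortion and denoising of
individual data using Kolmogorov complexity. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[Wyn75]{Wyn75} A. Wyner. The common information of two dependent random variables.
\emph{IEEE Trans. Inform. Theory}, 21, 1975.

\end{thebibliography}
\end{document}
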